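# The Sample Complexity of Minimizing a Submodular Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much training data is needed to minimize a submodular function with range in $[0,1]$ over $n$ elements. Balkanski and Singer proved that polynomially many samples do not give additive error below $1/2-o(1)$, even for a PAC-learnable family. We determine the sample complexity at every error below $1/2$, up to a constant factor in the exponent and a polynomial factor in $n$. Error $1/2-\epsilon$ takes $2^{\Theta(\epsilon n)}$ samples for $\epsilon\ge(\log n)/n$. Hence the barrier at $1/2$ holds exactly when the number of samples is $2^{o(n)}$, and with polynomially many samples the optimal error is $1/2-\Theta((\log n)/n)$. There is also a sharp threshold: error $1/3$ is achievable with $O(1.89^n)$ samples, while every smaller error takes $\Theta(2^n)$. The lower bounds hold for every sampling distribution, and for a family that is efficiently PAC-learnable under the zero-one loss. The upper bounds hold for all submodular functions with range in $[0,1]$.

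## 1 Introduction

A function $f:2^N\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq N$. An algorithm that chooses its evaluations adaptively can minimize such a function in polynomial time [GLS81]. When the objective comes from data, the evaluations are fixed before the algorithm starts. Balkanski and Singer [BS17a] showed that this restriction is severe. They built a PAC-learnable family of $[0,1]$-valued submodular functions on which polynomially many samples, from any distribution, leave an additive error of $1/2-o(1)$. Error $1/2$ is already guaranteed by the better of $\emptyset$ and $N$.

Their proof tolerates $e^{\Omega(n^{1/4})}$ samples and gives an $o(1)$ term of order $n^{-1/16}$. It does not say at what point data becomes useful, or whether any amount short of the full table of $2^n$ values does.

**Optimization from samples.** Let $N=[n]$ with $n\ge4$, and let $\mathcal S$ be the class of all submodular $f:2^N\to[0,1]$. The *error* of a set $X$ is
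$$\mathrm{err}(X)=f(X)-\min_{S\subseteq N}f(S).$$
For $\mathcal C\subseteq\mathcal S$, let $m_{\mathcal C}(\alpha)$ be the least $m$ for which some distribution $\mathcal D$ and some randomized algorithm have the following property. For every $f\in\mathcal C$, given $m$ independent samples $(S,f(S))$ with $S\sim\mathcal D$, the algorithm returns a set of error at most $\alpha$ with probability at least $2/3$. A lower bound on $m_{\mathcal C}(\alpha)$ thus applies to every distribution. We ask:

*How many samples does it take to reach a given error $\alpha<1/2$?*

**Main result.** The following bounds hold both for $\mathcal S$ and for an efficiently learnable subfamily (Theorem 11). Throughout, $\log$ is in base 2.

| Error | Number of samples |
|---|---|
| $\alpha=1/2-\epsilon$, with $(\log n)/n\le\epsilon\le 1/6$ | $2^{\Theta(\epsilon n)}$ |
| $\alpha=1/3$ | $O(1.89^n)$ |
| $0\le\alpha<1/3$ | $\Theta(2^n)$ |

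In terms of the number of samples $m$, the optimal error is
$$\frac12-\Theta\Big(\frac{\log m}{n}\Big)\qquad\text{for } n^2\le m\le 2^n .$$
This brings both the sample bound and the $o(1)$ term of [BS17a] to their optimal order. The algorithm that attains this rate runs in time polynomial in $m$. The lower bounds apply to all *non-adaptive* algorithms, which may draw their $m$ queries from any joint distribution that does not depend on $f$. If error is measured in expectation, the threshold moves from $1/3$ to $1/4$ (Theorem 13).

**Technical overview.** The hard functions contain good and bad elements that the algorithm must tell apart. We hide them from two sides. A set can distinguish them only if it contains many of them and avoids one random set, or if it omits many of them and contains another random set. When "many" means more than $t$, this happens with probability $O(2^{-t})$, and the hiding costs only $O(t/n)$ in the gap.

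The algorithms show that this cost cannot be avoided. Suppose that $\emptyset$ and $N$ both have error close to $1/2$. Since $f\le1$, no subset of a minimizer can then be much worse than $\emptyset$, and no superset can be much worse than $N$. Conversely, any set with these two properties is nearly optimal. Checking them only inside windows of $s$ elements takes about $2^s$ values per window and loses a factor of $n/s$.

### 1.1 Related work

Optimization from samples was introduced for constrained maximization by Balkanski, Rubinstein and Singer [BRS17], and was studied for convex minimization in [BS17b]. The closest work is [BS17a], from which we take the use of good, bad and masking elements. See [QWTX26] for a recent discussion of that result. Non-adaptive algorithms for submodular maximization are studied in [AUV26, GGPS26].

A separate line of work counts the adaptive rounds needed for submodular minimization [BS20, CCK21, CGJS22, CGJS23]. Our construction builds on that of Chakrabarty, Graur, Jiang and Sidford [CGJS22], which in turn uses a function of Harvey [Har08]. They reveal a hidden function only on sets that match a random pattern, and give the hidden elements positive marginal contributions below the pattern and negative ones above it. Their hidden function is scaled by $O(1/n)$. Our warm up is one such layer, with a single hidden element and the optimal scaling. To approach $1/2$ we truncate the padding on both sides, in the spirit of the one-sided truncation of [BS17a].

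Our algorithms compare marginal contributions at $\emptyset$ and at $N$, as the double greedy algorithm for maximization does [BFNS15]. Our learner multiplies unknown affine pieces into one polynomial, an idea from hybrid system identification [VSMS03].

## 2 Warm up: Errors below 1/3

We begin with the range in which nothing is substantially better than exhaustive search.

### 2.1 Hardness for every distribution

All our lower bounds use the following form of the standard two-point argument.

**Lemma 1.** *Let $(f,f')$ be a random pair of functions in $\mathcal C$, each with minimum $0$, such that $\Pr[f(S)\ne f'(S)]\le p$ for every fixed $S$. Consider a non-adaptive algorithm with $m$ queries.*

1. *Suppose that every pair satisfies $\max\{f(X),f'(X)\}>\alpha$ for all $X$. If the algorithm has error at most $\alpha$ with probability at least $2/3$ on each function in $\mathcal C$, then $m\ge 1/(3p)$.*
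2. *Suppose that every pair satisfies $f(X)+f'(X)\ge2\beta\ge0$ for all $X$. Then the expected error is at least $(1-mp)\beta$ on some function in $\mathcal C$.*

*Proof.* Run the algorithm on $f$ and on $f'$ with the same queries and the same random choices. The queries are independent of the pair. So, with probability at least $1-mp$, both runs see the same values and return the same set.

In case 1, at most one of the two runs then succeeds. The average success probability is therefore at most $(1+mp)/2$, and this must be at least $2/3$. In case 2, the average of the two errors is then at least $\beta$. □

**Theorem 2.** *For every $\alpha<1/3$, a non-adaptive algorithm needs at least $2^n/6$ queries to obtain error $\alpha$ with probability $2/3$ on every function in $\mathcal S$.*

*Proof.* Fix $e\in N$, and let $A$ be a uniformly random subset of $N\setminus\{e\}$. Write $S'=S\setminus\{e\}$ and $z=\mathbb 1[e\in S]$, and define
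$$f(S)=\frac13\cdot\begin{cases}1-z&\text{if }S'=A,\\ 1+z&\text{if }S'\subsetneq A,\\ 2-z&\text{if }S'\supsetneq A,\\ 3&\text{otherwise.}\end{cases}$$
Define $f'$ in the same way, with $z$ in place of $1-z$ in the first case. Both functions belong to the family $\mathcal F$ of Section 3, so they are submodular by Lemma 4. Both have minimum $0$, and $\max\{f,f'\}\ge1/3$ everywhere. They differ at $S$ only if $S'=A$, which has probability $2^{1-n}$. Lemma 1 gives the bound. □

### 2.2 A tight upper bound

**Proposition 3.** *The best of $\lceil 2^n\ln3\rceil$ uniformly random samples is a minimizer with probability at least $2/3$.*

*Proof.* With $m$ samples, a fixed minimizer is missed with probability $(1-2^{-n})^m\le \exp(-m/2^n)$. □

## 3 General Errors

To raise the gap from $1/3$ toward $1/2$, we replace the single hidden element by linearly many.

**The construction.** A function in $\mathcal F$ is specified by an integer $0\le t\le n$ and a partition $(G,B,A,M)$ of $N$ into *good*, *bad*, *anchor* and *masking* elements. Parts may be empty, provided that $G\cup B\neq\emptyset$. Let
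$$L=\max\{|G|,|B|\},\qquad H=2L+\min\{|G|,t\}+\min\{|B|,t\}.$$
For a set $S$, write $g=|G\cap S|$, $b=|B\cap S|$, $\bar g=|G\setminus S|$ and $\bar b=|B\setminus S|$. The *region* of $S$ is the pair $(u,v)$, where $u=\mathbb 1[A\not\subseteq S]$ and $v=\mathbb 1[S\cap M\ne\emptyset]$. We set $f(S)=F_{uv}(S)/H$, where
$$\begin{aligned}
F_{00}&=b+\bar g, & F_{10}&=L+b+\min\{g,t\},\\
F_{01}&=L+\bar g+\min\{\bar b,t\},\qquad & F_{11}&=H.
\end{aligned}$$
The functions of Theorem 2 have $t=1$ and $(G,B)$ equal to $(\{e\},\emptyset)$ or $(\emptyset,\{e\})$.

### 3.1 Submodularity

**Lemma 4.** *Every $f\in\mathcal F$ is submodular, has range in $[0,1]$, and satisfies $f(A\cup G)=0$. It is also the minimum of six affine functions of the indicator vector $\mathbf x_S$.*

*Proof.* Regard each $F_{uv}$ as defined on all sets. It depends only on $S\cap(G\cup B)$. It is submodular, being a modular function plus a concave function of $g$ or of $b$. We have
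$$\begin{aligned}
F_{10}-F_{00}&=L-\bar g+\min\{g,t\}\ge0,\\
F_{01}-F_{00}&=L-b+\min\{\bar b,t\}\ge0,\\
F_{11}+F_{00}-F_{10}-F_{01}&=H-2L-\min\{g,t\}-\min\{\bar b,t\}\ge0.
\end{aligned}$$
So $F_{10}$ and $F_{01}$ both lie between $F_{00}\ge0$ and $F_{11}=H$, which gives the range. The set $A\cup G$ is in region $(0,0)$ and has value $0$.

Since $F_{10}$ is nondecreasing in $S$ and $F_{01}$ is nonincreasing, the three identities also show the following.

- $\Delta_v:=F_{1v}-F_{0v}$ is nonnegative and nondecreasing in $S$, and $\Delta_0\le\Delta_1$.
- $\Delta'_u:=F_{u1}-F_{u0}$ is nonnegative and nonincreasing in $S$, and $\Delta'_0\le\Delta'_1$.

As $S$ grows, $u$ can only fall and $v$ can only rise. The marginal contribution to $Hf$ of an anchor $e\notin S$ is $-\Delta_v(S)$ if $A\setminus S=\{e\}$, and is $0$ otherwise. That of a masking element $e\notin S$ is $\Delta'_u(S)$ if $v=0$, and is $0$ otherwise. Both are therefore nonincreasing in $S$.

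It follows that, for distinct $e,e'\notin S$, the inequality
$$f(S\cup\{e\})+f(S\cup\{e'\})\ge f(S)+f(S\cup\{e,e'\})$$
holds whenever $e$ or $e'$ is in $A\cup M$. If both are in $G\cup B$, then the four sets lie in one region, and the inequality follows from the submodularity of $F_{uv}$. Hence $f$ is submodular.

Finally, the ordering of the $F_{uv}$ gives
$$Hf(S)=\min\big\{F_{00}+H|A\setminus S|+H|M\cap S|,\ \ F_{10}+H|M\cap S|,\ \ F_{01}+H|A\setminus S|,\ \ H\big\}.$$
Each of the two middle terms is a minimum of two affine functions, and the other two terms are affine. □

### 3.2 Inapproximability

Let $k=\lfloor n/4\rfloor$, and fix an integer $t\ge0$ with $2t<k$. Draw a uniformly random partition with $|G|=|B|=|A|=k$ and $|M|=n-3k\ge k$. Let $f$ be the resulting function, and let $f'$ be the function obtained by exchanging $G$ and $B$. Both have $L=k$ and $H=2k+2t$.

**Lemma 5.** *The pair $(f,f')$ has the following properties.*

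1. ***Indistinguishability.*** *For every fixed $S$, $\Pr[f(S)\ne f'(S)]\le2^{1-t}$.*
2. ***Gap.*** *For every partition and every $X$, $f(X)+f'(X)\ge k/(k+t)$.*

*Proof.* Consider four events:

- $v=0$ and $g>t$;
- $v=0$ and $b>t$;
- $u=0$ and $\bar g>t$;
- $u=0$ and $\bar b>t$.

Suppose that none occurs. Then $S$ is not in region $(0,0)$, because $g+\bar g=k>2t$. In region $(1,0)$ both functions equal $(k+g+b)/H$. In region $(0,1)$ both equal $(k+\bar g+\bar b)/H$, and in region $(1,1)$ both equal $1$. So $f(S)=f'(S)$.

To bound the probability of the first event, condition on $G\cup M$ and let $j=|S\cap(G\cup M)|$. The event requires that $j\ge t+1$ and that all these $j$ elements lie in $G$. Now $G$ is a uniformly random $k$-subset of a set of size at least $2k$, so the probability is at most $2^{-(t+1)}$. The second event is symmetric. For the last two, use the same argument with $N\setminus S$ and $A$ in place of $S$ and $M$. A union bound proves part 1.

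In region $(0,0)$, we have $H(f+f')=(b+k-g)+(g+k-b)=2k$. In the other regions, both $Hf$ and $Hf'$ are at least $k$. This proves part 2. □

**Lemma 6.** *Let $1/3\le\alpha<1/2$ and $\lambda=1/\alpha-2$. A non-adaptive algorithm needs at least $2^{\lambda n/8}/16$ queries to obtain error $\alpha$ with probability $2/3$ on every function in $\mathcal F$.*

*Proof.* Take $t=\lceil\lambda k/2\rceil-1\ge0$. Since $\lambda\le1$, we have $2t<\lambda k\le k$. By Lemma 5, every $X$ satisfies
$$\max\{f(X),f'(X)\}\ge\frac1{2+2t/k}>\frac1{2+\lambda}=\alpha.$$
Lemma 1 gives $m\ge2^t/6$. Since $k\ge(n-3)/4$, we have $t\ge\lambda n/8-11/8$. The claim follows from $6\cdot2^{11/8}<16$. □

### 3.3 Learnability of $\mathcal F$

We learn to predict the exact value of $f$ on most sets. This implies learnability under the absolute loss used in [BS17a].

We need the following standard facts [BEHW89]. Intersections of a constant number of halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. Also, suppose that examples are labeled by a member of a class of VC dimension $d$. After $O((d\log(2/\gamma)+\log(2/\delta))/\gamma)$ independent examples, with probability at least $1-\delta$, every consistent member of the class has error at most $\gamma$.

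**Lemma 7.** *There is an algorithm with running time and sample size $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$ that, for every $f\in\mathcal F$ and every $\mathcal D$, returns with probability at least $1-\delta$ a predictor $\tilde f:2^N\to[0,1]$ with $\Pr_{S\sim\mathcal D}[\tilde f(S)\ne f(S)]\le\gamma$.*

*Proof.* Consider polynomials $p(\mathbf x,y)$ of total degree at most $6$ in which $y^6$ has coefficient $1$. Expand
$$p(\mathbf x,y-z)=z^6+\sum_{j=0}^5p_j(\mathbf x,y)z^j.$$
Say that $p$ *accepts* $(\mathbf x,y)$ if $p_0(\mathbf x,y)=0$ and $p_j(\mathbf x,y)\ge0$ for $1\le j\le5$. In that case $p(\mathbf x,y)=0$ and $p(\mathbf x,y-z)>0$ for all $z>0$, so $y$ is the least real root of $p(\mathbf x,\cdot)$. Thus $p$ accepts at most one $y$ for each $\mathbf x$.

By Lemma 4, $f(S)=\min_{i\le6}\ell_i(\mathbf x_S)$ with each $\ell_i$ affine. The polynomial $\prod_i(\ell_i(\mathbf x)-y)$ accepts every pair $(\mathbf x_S,f(S))$. Indeed, $\prod_i(z+\ell_i(\mathbf x_S)-f(S))$ has nonnegative coefficients and constant term zero.

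Acceptance of a given pair is a system of linear constraints on the $O(n^6)$ coefficients of $p$. The learner finds, by linear programming, some $p$ that accepts all the samples. Since $H\le3n$, the values of $f$ lie among the $O(n^2)$ fractions in $[0,1]$ with denominator at most $3n$. Given $S$, the predictor tests these fractions and returns the accepted one, or $0$ if there is none. It is correct whenever $p$ accepts $(\mathbf x_S,f(S))$.

Map each pair $(\mathbf x,y)$ to its vector of monomials of degree at most $6$. The pairs accepted by $p$ are then cut out by seven halfspaces in dimension $O(n^6)$. The facts above, applied to the pairs $(\mathbf x_S,f(S))$ all labeled as accepted, complete the proof. □

### 3.4 Matching upper bounds

Each of our algorithms queries a fixed collection $\mathcal Q$ of sets. By a union bound,
$$\big\lceil|\mathcal Q|\ln(|\mathcal Q|/\delta)\big\rceil \tag{1}$$
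uniform samples from $\mathcal Q$ contain all of $\mathcal Q$ with probability at least $1-\delta$. It therefore suffices to count queries.

**Two inequalities.** For $f\in\mathcal S$, define
$$f_\bot(U)=f(U)-f(\emptyset),\qquad f_\top(D)=f(N\setminus D)-f(N).$$
Both functions are submodular and vanish at $\emptyset$. Define the *slack* of a set $S$ as
$$\sigma_f(S)=1+f(S)-f(\emptyset)-f(N).$$
Since $f(S)\ge0$,
$$\big(f(\emptyset)-f(S)\big)+\big(f(N)-f(S)\big)\le1-\sigma_f(S). \tag{2}$$

**Lemma 8.** *Let $f\in\mathcal S$ and $S\subseteq N$.*

- *(a) For every $X$, $f(X)-f(S)\le f_\bot(X\setminus S)+f_\top(S\setminus X)$.*
- *(b) For all $U\subseteq S$ and $D\subseteq N\setminus S$, $f_\bot(U)+f_\top(D)\le\sigma_f(S)$.*

*Proof.* Part (a) is the sum of the two submodular inequalities
$$f(X)+f(\emptyset)\le f(X\cap S)+f(X\setminus S),\qquad f(X\cap S)+f(N)\le f(S)+f(N\setminus(S\setminus X)).$$
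For (b), let $Z=U\cup(N\setminus(S\cup D))$. Then $Z\cap S=U$ and $Z\cup S=N\setminus D$. Hence $f(U)+f(N\setminus D)\le f(S)+f(Z)\le f(S)+1$. □

**The window algorithm.** Fix an integer $1\le s\le n$. For $j\in[n]$, let $W_j=\{j,\dots,j+s-1\}$, with indices taken modulo $n$.

---

**Algorithm 1** Minimization from windows of size $s$.

1. For every $j$ and every $U\subseteq W_j$, query $U$ and $N\setminus U$.
2. Find a set $X$ that minimizes
$$c(X)=\frac1s\sum_{j=1}^n\Big(\max_{U\subseteq W_j\cap X}f_\bot(U)+\max_{D\subseteq W_j\setminus X}f_\top(D)\Big).$$
3. If $c(X)\le n/(2n+s)$, return $X$. Otherwise return the better of $\emptyset$ and $N$.

---

**Lemma 9.** *For every $f\in\mathcal S$, Algorithm 1 has error at most $n/(2n+s)$. It uses at most $2n2^s$ queries and $4^s\,\mathrm{poly}(n)$ arithmetic operations.*

*Proof.* We first recall Shearer's inequality [CGFS86] in its submodular form. Let $\varphi$ be submodular with $\varphi(\emptyset)=0$, and write $\varphi(i\mid Y)=\varphi(Y\cup\{i\})-\varphi(Y)$. Every element lies in exactly $s$ windows, so for every $U$,
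$$\sum_j\varphi(U\cap W_j)=\sum_j\sum_{i\in U\cap W_j}\varphi(i\mid U\cap W_j\cap[i-1])\ \ge\ s\sum_{i\in U}\varphi(i\mid U\cap[i-1])=s\,\varphi(U).$$

Let $S$ be a minimizer of $f$. Apply this inequality to both terms on the right of Lemma 8(a). This gives $\mathrm{err}(X)\le c(X)$. By the choice of $X$ and Lemma 8(b), we also have
$$c(X)\le c(S)\le \frac ns\,\sigma_f(S).$$
Put $\alpha=n/(2n+s)$. If $c(X)\le\alpha$, we are done. Otherwise $\sigma_f(S)>s\alpha/n=1-2\alpha$, and (2) gives $\mathrm{err}(\emptyset)+\mathrm{err}(N)<2\alpha$. One of these two sets then has error below $\alpha$.

Each summand of $c$ depends on $s$ cyclically consecutive elements and can be tabulated from the queries in $3^s\,\mathrm{poly}(n)$ operations. To minimize $c$, enumerate $X\cap[s]$ and run a dynamic program around the cycle whose state records the last $s$ elements. □

**Reaching the threshold.** Lemma 9 guarantees error $1/3$ only when all sets are queried. A different rule reaches this error with exponentially fewer queries. Let
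$$\mathcal Q_r=\{S:|S|\le r\text{ or }|S|\ge n-r\}.$$
For every $z\ge1$, the binomial theorem gives
$$|\mathcal Q_r|\le2z^r(1+1/z)^n. \tag{3}$$

**Lemma 10.** *Let $r=\lceil n/3\rceil$. There is a deterministic algorithm that queries $\mathcal Q_r$ and has error at most $1/3$ for every $f\in\mathcal S$.*

*Proof.* Among all sets $T$ and all $h\in\mathcal S$ that agree with $f$ on $\mathcal Q_r$, choose a pair that minimizes $h(T)$. This takes one linear program for each $T$. Since $f$ is a candidate, $h(T)\le\min f$. Let $\mu$ be the least queried value. If $\mu\le h(T)+1/3$, return the best queried set, whose error is at most $1/3$. Otherwise return $T$.

In the second case, subtract $h(T)$ from both $f$ and $h$ for the analysis. Both remain in $\mathcal S$. We now have $h(T)=0$, $\mu>1/3$, and
$$\tau:=f(\emptyset)+f(N)>2/3.$$
In particular $T\notin\mathcal Q_r$, so $r<|T|<n-r\le2r$. Call a set *small* if it has at most $r$ elements. On small sets, $f_\bot=h_\bot$ and $f_\top=h_\top$. Lemma 8(b) for $h$ therefore gives
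$$f_\bot(U)+f_\top(D)\le1-\tau<\tfrac13\qquad\text{for all small }U\subseteq T,\ D\subseteq N\setminus T. \tag{4}$$
Each of $T$ and $N\setminus T$ is a disjoint union of two small sets. By subadditivity and (4),
$$2f(T)-\tau=f_\bot(T)+f_\top(N\setminus T)\le2(1-\tau).$$
Thus $f(T)\le1-\tau/2<2/3$.

Let $S$ be a minimizer of $f$. If $f(S)\ge1/3$, we are done. So assume that $f(S)<1/3$. Then $S\notin\mathcal Q_r$, and $r<|S|<2r$. If $T\setminus S$ and $S\setminus T$ are both small, then Lemma 8(a) and (4) give $\mathrm{err}(T)<1/3$.

It remains to rule out that one of these two differences has more than $r$ elements. If it did, then $|S\cap T|<r$ and $|S\cup T|>2r\ge n-r$. We could therefore choose
$$D\subseteq T\setminus S\ \text{ with }|D|=|T|-r,\qquad U\subseteq S\setminus T\ \text{ with }|U|=n-r-|T|.$$
Both sets are small, and both $T\setminus D$ and $T\cup U$ are queried. Lemma 8(a) for $h$, together with $h(T)=0$, gives
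$$\mu\le h(T\cup U)\le h_\bot(U)=f_\bot(U),\qquad \mu\le h(T\setminus D)\le h_\top(D)=f_\top(D).$$
Since $U\subseteq S$ and $D\subseteq N\setminus S$, Lemma 8(b) for $f$ yields $2\mu\le1+f(S)-\tau$. Hence $f(S)\ge2\mu+\tau-1>1/3$, a contradiction. □

### 3.5 Main Result

**Theorem 11.** *The family $\mathcal F\subseteq\mathcal S$ is efficiently PAC-learnable under the zero-one loss. For both $\mathcal C=\mathcal F$ and $\mathcal C=\mathcal S$, the following hold.*

1. *For $1/3\le\alpha<1/2$ and $\lambda=1/\alpha-2$,*
$$\tfrac1{16}\,2^{\lambda n/8}\le m_{\mathcal C}(\alpha)\le O(n^22^{\lambda n}).$$
2. *$m_{\mathcal C}(1/3)=O(1.89^n)$.*
3. *For $0\le\alpha<1/3$, $\ 2^n/6\le m_{\mathcal C}(\alpha)\le\lceil2^n\ln3\rceil$.*

*The implied constants are absolute, $\alpha$ may depend on $n$, and the lower bounds hold for all non-adaptive algorithms.*

*Proof.* Lemmas 4 and 7 give the first sentence. The lower bound in part 1 is Lemma 6. For the upper bound, use Lemma 9 with $s=\lceil\lambda n\rceil$, and then (1) with $\delta=1/3$. Part 2 follows from Lemma 10, (1), and (3) with $z=2$, because $\frac32\cdot2^{1/3}<1.89$. Part 3 combines Proposition 3 with Theorem 2, whose proof uses only functions in $\mathcal F$. □

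For $\alpha=1/2-\epsilon\ge1/3$, we have $\lambda=2\epsilon/\alpha\in[4\epsilon,6\epsilon]$. This gives the first row of the table in the introduction.

**Corollary 12.** *Any error achievable on $\mathcal F$ with $m\ge1$ samples, from any distribution, is at least*
$$\frac12-\frac{2\log(16m)}n.$$
*For large $n$ and $n^2\le m\le2^n$, error $1/2-\Omega((\log m)/n)$ is achievable on $\mathcal S$ with $m$ samples and $\mathrm{poly}(m)$ operations.*

*Proof.* Let $\alpha<1/2$ be achievable. If $\alpha<1/3$, then $m\ge2^n/6$ and the stated bound is negative. Otherwise $\lambda\le8\log(16m)/n$, and $1/2-\alpha=\alpha\lambda/2\le\lambda/4$.

For the upper bound, run Algorithm 1 with $s=\lfloor(\log m)/4\rfloor$. It makes at most $2m^{3/4}$ queries, so $m$ samples suffice by (1). Its error is at most $n/(2n+s)\le1/2-s/(6n)$. □

Random outputs can reduce the *expected* error below $1/3$. For this measure there is a second sharp threshold, which we prove in Appendix A.

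**Theorem 13.** *Every non-adaptive algorithm with $m\ge1$ queries has, on some $f\in\mathcal F$, expected error at least*
$$\max\Big\{\frac14-\frac m{2^n},\ \ \frac12-O\Big(\frac{\log(mn)}n\Big)\Big\}.$$
*On $\mathcal S$, expected error $1/4$ is achievable with $O(1.93^n)$ non-adaptive queries, and expected error $1/4+2^{-n}$ is achievable with $O(1.93^n)$ samples.*

## 4 Discussion

For submodular minimization, the worst-case benefit of data grows only with the logarithm of its amount, even when polynomially many samples suffice to predict most values exactly. The error cannot drop below $1/3$ until the number of samples is a constant fraction of $2^n$.

We have not determined the constant in the exponent for $1/3\le\alpha<1/2$, where our bounds differ by a factor of at most $8$. The algorithms of Lemma 10 and Theorem 13 also solve linear programs with at least $2^n$ variables, so they save samples but not time. It is open whether they can be made to run in time $(2-\Omega(1))^n$.

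## A Analysis of the Expected Error

This appendix proves Theorem 13.

### A.1 The lower bounds

Fix distinct elements $e,e'$. Let $G=\{e\}$, $B=\{e'\}$ and $t=1$, so that $H=4$. Let $A$ be a uniformly random subset of $N\setminus\{e,e'\}$, and let $M$ consist of the remaining elements. Let $f$ be the resulting function, and let $f'$ be the one with $G$ and $B$ exchanged.

The two functions agree outside region $(0,0)$, and a fixed set lies in that region with probability $2^{2-n}$. The computation in Lemma 5(2) gives $f+f'\ge1/2$ everywhere. Lemma 1(2) yields the bound $1/4-m/2^n$.

For the other bound, take $k=\lfloor n/4\rfloor$ and $t=\lceil\log(2mn)\rceil$. If $2t<k$, then Lemmas 1 and 5 give expected error at least
$$\Big(1-\frac1n\Big)\frac{k}{2k+2t}=\frac12-O\Big(\frac tn\Big).$$
If $2t\ge k$, the claim is trivial once the implied constant is large enough.

### A.2 The upper bound

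Let $r=\lceil4n/11\rceil$ and query $\mathcal Q_r$. We may assume that $2r<n$, since otherwise all sets are queried. By (3) with $z=7/4$, we have $|\mathcal Q_r|=O(1.927^n)$. The claim about samples then follows from the claim about queries, using (1) with $\delta=2^{-n}$.

**Reduction to a prior.** The functions in $\mathcal S$ that agree with the answers form a polytope. Consider the finite game in which the algorithm picks a set $X$, the adversary picks a vertex $f$ of this polytope and a set $S$, and the algorithm pays $f(X)-f(S)$. The payment is linear in $f$. Hence, if the game has value at most $1/4$, an optimal mixed strategy has expected error at most $1/4$ on every consistent function.

By the minimax theorem, we may fix a distribution over pairs $(f,S)$. We will find an independent random set $X$ with
$$\mathbb E[f(X)-f(S)]\le\tfrac12\,\mathbb E[\sigma_f(S)]. \tag{5}$$
Returning $\emptyset$, $N$ and $X$ with probabilities $\frac14,\frac14,\frac12$ then costs at most $1/4$, by (2) and (5).

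**The rounding.** Let $x_i=\Pr[i\in S]$, and relabel the elements so that $x_1\ge\dots\ge x_n$. Define
$$\rho(x)=\frac{x}{2(1-x)}\quad\text{for }x\le\tfrac12,\qquad \rho(x)=\frac{3x-1}{2x}\quad\text{for }x\ge\tfrac12.$$
This function increases from $0$ to $1$ and satisfies $\rho(1-x)=1-\rho(x)$. Moreover,
$$\rho(x)(1-x)\le\frac x2,\quad \rho(x)-x\le\frac x8,\quad (1-\rho(x))x\le\frac{1-x}2,\quad x-\rho(x)\le\frac{1-x}8. \tag{6}$$
The first two inequalities are immediate for $x\le1/2$. For $x\ge1/2$ they rearrange to $(2x-1)^2\ge0$ and $(3x-2)^2\ge0$. The last two follow by symmetry.

We use threshold rounding [Lov83]. Draw $\theta$ uniformly from $[0,1]$, and let $X=\{i:\rho(x_i)>\theta\}$, which is a prefix of $[n]$. Let $w_i=f([i])-f([i-1])$ be the greedy vector of Edmonds [Edm70]. By submodularity, $f(Y)\ge f(\emptyset)+\sum_{i\in Y}w_i$ for every $Y$, with equality for prefixes. Therefore
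$$\mathbb E[f(X)-f(S)]\le\sum_{i=1}^n\mathbb E\big[w_i\,(\rho(x_i)-\mathbb 1[i\in S])\big]. \tag{7}$$

Split $[n]$ into the first $r$ elements $I$, the last $r$ elements $J$, and the middle part $K$. For $i\in I\cup J$, the queries determine $w_i$, so it is not random. Write $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$. By (6), the terms of (7) with $i\in I\cup J$ sum to at most $R/8$, where
$$R=\sum_{i\in I\cup J}\big(w_i^+x_i+w_i^-(1-x_i)\big).$$

**The middle elements.** Let $I'\subseteq I$ consist of the $\lceil r/4\rceil$ elements with the largest $w_i^+x_i$. Let $J'\subseteq J$ consist of the $\lceil r/4\rceil$ elements with the largest $w_i^-(1-x_i)$. Put $V=I'\cup K\cup J$ and $V'=I\cup K\cup J'$, and define
$$a_i=f_\bot(i\mid V\cap[i-1])^+\quad(i\in V),\qquad d_i=f_\top(i\mid V'\setminus[i])^+\quad(i\in V').$$
Since $f_\bot(i\mid[i-1])=w_i$ and $f_\top(i\mid N\setminus[i])=-w_i$, submodularity gives $a_i\ge w_i^+$ and $d_i\ge w_i^-$.

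The choice of $r$ gives $r/4\le3r-n$, and hence $\lceil r/4\rceil+|K|\le r$. So for $i\in K$, the queries determine both $a_i$ and $d_i$. Separating the cases $i\notin S$ and $i\in S$, and using (6), the $i$-th term of (7) is then at most
$$a_i\,\rho(x_i)(1-x_i)+d_i\,(1-\rho(x_i))x_i\le\tfrac12\big(a_ix_i+d_i(1-x_i)\big).$$
With $R'=\sum_{i\in K}(a_ix_i+d_i(1-x_i))$, we obtain
$$\mathbb E[f(X)-f(S)]\le R/8+R'/2. \tag{8}$$

**Charging to the slack.** For each pair $(f,S)$, let
$$U=\{i\in V\cap S:a_i>0\},\qquad D=\{i\in V'\setminus S:d_i>0\}.$$
Add the elements of $U$ in increasing order and those of $D$ in decreasing order. Submodularity gives $f_\bot(U)\ge\sum_{i\in U}a_i$ and $f_\top(D)\ge\sum_{i\in D}d_i$. By Lemma 8(b),
$$\sigma_f(S)\ge\sum_{i\in V\cap S}a_i+\sum_{i\in V'\setminus S}d_i.$$
Take expectations. The elements of $K$ contribute $R'$. The remaining elements contribute at least
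$$\sum_{i\in I'\cup J}w_i^+x_i+\sum_{i\in I\cup J'}w_i^-(1-x_i)\ge R/4,$$
by the choice of $I'$ and $J'$. Hence $\mathbb E[\sigma_f(S)]\ge R/4+R'$. Together with (8), this proves (5) and completes the proof of Theorem 13. □
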